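# Nonconvergence of a second-order direct-search method near nonisolated minimizers, and a remedy

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct search becomes second-order convergent when it also polls along a least eigenvector of a finite-difference Hessian. The best complexity bound known for this method is obtained by requiring a decrease $c\alpha^3$, where $\alpha$ is the step size. We ask what the extra step does near a set of nonisolated minimizers.

We consider coordinate polling with a step size that is doubled or halved, applied to a generic smooth convex function with redundant variables. We prove that, for small $c$, every run either hits a minimizer exactly or fails to converge. In the latter case the function values decrease only sublinearly, and near the solution set the former case has measure zero. We also construct a coercive analytic function on which, from an open set of starting points, the iterates accumulate on a whole circle. Polling along all the eigenvectors, with lengths adapted to the curvature, removes these defects: bounded runs converge on analytic functions, and the rate is linear under the Polyak–Łojasiewicz inequality.

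## 1 Introduction

Directional direct-search methods minimize a function $f:\mathbb R^n\to\mathbb R$ by testing finitely many displacements at each iteration. A displacement is accepted if it lowers $f$ by more than a forcing term that depends on the step size $\alpha$. With a quadratic forcing term, their complexity bounds parallel those of gradient descent [5, 15]; see [8] for a survey.

Gratton, Royer, and Vicente [10] obtained second-order guarantees with their Approximate Hessian Direct Search (AHDS). When ordinary polling fails, this method builds a finite-difference Hessian and tries an eigenvector of its smallest eigenvalue. The forcing term must then be $o(\alpha^2)$. Among the choices $c\alpha^p$, their bound on the second-order tolerance is best for $p=3$, and their experiments use $10^{-3}\alpha^3$.

That analysis concerns stationarity measures and does not say whether the iterates converge. The question matters when minimizers are not isolated, as happens whenever a model has redundant parameters. For derivative-based descent methods on analytic functions the answer is positive [1], and finite-difference gradient methods have been analyzed in a similar way [4]. The local theory of pattern search [7] assumes a positive definite Hessian. The closest negative results that we know are those of Audet [2], who constructed a pattern-search run with infinitely many limit points, and of Rebjock and Boumal [13], who showed that small negative eigenvalues can prevent exact trust-region steps from being captured by a nonisolated minimizer.

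Our first goal is to show that, for AHDS, nonconvergence is typical and needs no negative curvature. Take coordinate polling, step size factors $2$ and $1/2$, and a small constant $c$. On a generic convex function $\varphi(Ax)$ with $\ker A\neq\{0\}$, no run converges unless it lands exactly on a minimizer. The reason is that the polled eigenvector is tilted away from the solution set by an angle of order $\alpha$. A step of length $\alpha$ along it changes $f$ by an amount of order $\alpha^3$, which is just enough to be accepted. The method can thus travel a fixed distance along the solution set while the step size is halved only once.

Our second goal is to repair the method while keeping one step size, the cubic forcing term, and no gradient estimate.

Section 2 contains the negative results. Section 3 presents the modified method and its convergence, and Section 4 its complexity. Norms are Euclidean, and $\mathcal O(a)$ denotes a quantity bounded in norm by a constant times $a$. The letter $C$ denotes a positive constant that may change from line to line.

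## 2 Approximate Hessian direct search near nonisolated minimizers

### 2.1 The algorithm and its basic properties

The finite-difference Hessian $H(x,h)$ used in [10] has the entries

$$
\begin{aligned}
H_{ii}&=\frac{f(x+he_i)-2f(x)+f(x-he_i)}{h^2}=\int_{-1}^1(1-|s|)\,\partial_{ii}f(x+she_i)\,ds,\\
H_{ij}&=\frac{f(x+he_i+he_j)-f(x+he_i)-f(x+he_j)+f(x)}{h^2}=\int_0^1\!\!\int_0^1\partial_{ij}f(x+she_i+the_j)\,ds\,dt
\end{aligned}
\tag{2.1}
$$

for $i\ne j$. If $f$ is $C^4$, it follows that

$$
H(x,h)=\nabla^2f(x)+hE(x)+\mathcal O(h^2),\qquad E_{ii}=0,\quad E_{ij}=\tfrac12(\partial_{iij}f+\partial_{ijj}f).
\tag{2.2}
$$

Let $\mathcal D=\{\pm e_i\}\cup\{e_i+e_j:i<j\}$. The following is [10, Algorithm 3.1] with polling set $[I\ {-I}]$ and basis $I$, where we allow any polling order.

**Algorithm 2.1 (AHDS with coordinate directions)**

*Choose $x_0$, $0<\alpha_0<\alpha_{\max}$, $0<\theta<1<\gamma$, $c>0$, and $p>2$. For $k=0,1,\dots$:*

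1. *If some $d\in\mathcal D$ satisfies $f(x_k+\alpha_kd)<f(x_k)-c\alpha_k^p$, accept one such $d$ (a* mesh move*).*
2. *Otherwise, compute a unit eigenvector $v_k$ for the smallest eigenvalue of $H(x_k,\alpha_k)$. Accept the better of $d=\pm v_k$ if it satisfies the same inequality (a* curvature move*).*
3. *If $d$ was accepted, the iteration is successful: set $x_{k+1}=x_k+\alpha_kd$ and $\alpha_{k+1}=\min\{\gamma\alpha_k,\alpha_{\max}\}$. Otherwise set $x_{k+1}=x_k$ and $\alpha_{k+1}=\theta\alpha_k$.*

Suppose that $f_*=\inf f$ is finite and that $\nabla f$ is $\nu_g$-Lipschitz in the region sampled. By [10, Lemmas 2.1 and 2.2], $\alpha_k\to0$, and whenever Step 1 fails,

$$
\|\nabla f(x_k)\|\le\sqrt n\,\big(c\alpha_k^{p-1}+\nu_g\alpha_k/2\big).
\tag{2.3}
$$

We will also need the following form of the counting argument of [15]. It uses only the step size update and the decrease at successful iterations.

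**Lemma 2.1** *Let $p=3$, and let $l_j$ be the first unsuccessful iteration whose step size is at most $\theta^j\alpha_0$. Then*

$$
l_J=\mathcal O\Big(1+J+\sum_{j<J}\theta^{-3j}\big(f(x_{l_j})-f_*\big)\Big),
$$

*with a constant depending only on $c,\theta,\gamma,\alpha_0$, and $f(x_0)-f_*$.*

**Proof.** By induction, $\alpha_k>\theta^{j+1}\alpha_0$ for $k\le l_j$. Hence there are $\mathcal O(1)$ successes before $l_0$, and each success between $l_j$ and $l_{j+1}$ lowers $f$ by at least $c\theta^{3j+6}\alpha_0^3$. This bounds the number $S$ of successes before $l_J$. The number $U$ of failures satisfies $\theta^{J+1}\le\gamma^S\theta^U$, so $U=\mathcal O(1+J+S)$. □

### 2.2 Convex functions with redundant variables

**Assumption 2.1** *One has $f(x)=\varphi(Ax)$, where $A\in\mathbb R^{m\times n}$ has rank $m$ and $1\le m<n$. The function $\varphi$ is convex and $C^4$, with $\varphi(0)=0$, $\nabla\varphi(0)=0$, and $\nabla^2\varphi(0)=I$.*

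The last conditions merely normalize a nondegenerate minimizer of $\varphi$. The solution set is $K=\ker A$. Let $\Pi$ and $P$ be the orthogonal projectors onto $K$ and $K^\perp$, and put $w=Px$, $G=A^\top A$, and $E=E(0)$. Then

$$
f(x)=f(w)=Q(w)+\mathcal O(\|w\|^3),\qquad Q(w)=\tfrac12w^\top Gw.
$$

The level sets are compact in the variable $w$, so the facts of Section 2.1 apply. They imply that $f(x_k)\to0$ and $w_k\to0$.

**Assumption 2.2**

i) *The numbers $G_{ij}$, $i\le j$, are linearly independent over $\mathbb Q$.*

ii) *The smallest eigenvalue of $\Pi E|_K$ is simple. We denote by $\tau$ an associated unit eigenvector.*

iii) *The vector $u=PE\tau$ satisfies $u^\top z\ne0$ for every nonzero $z\in\mathbb Z^n$.*

These conditions are generic.

**Proposition 2.1** *For all $1\le m<n$, Assumption 2.2 holds for Lebesgue-almost every pair $(A,\nabla^3\varphi(0))$.*

**Proof.** For each nonzero rational symmetric matrix $S$, $\operatorname{tr}(SA^\top A)$ is a nonzero polynomial in $A$. This gives i).

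Fix a nonzero $z\in\mathbb Z^n$ and let $y=\Pi EPz$. The Gram determinant of the vectors $(\Pi E)^iy$, $0\le i<n-m$, is a rational function of the data. It is nonzero exactly when no eigenvector of $\Pi E|_K$ is orthogonal to $y$. In that case all eigenvalues are simple and $u^\top z=\tau^\top y\ne0$. It therefore suffices to find one such instance for each $z$.

Assume without loss of generality that $z_1\neq0$, and let $N=n-m+1$. Let the rows of $A$ be $a,e_{N+1},\dots,e_n$. Here $a$ is supported on the first $N$ coordinates, its entries there are distinct and nonzero, and $a^\top z\ne0$. Let $\partial_{111}\varphi(0)=1$ be the only nonzero third derivative. On the first $N$ coordinates we then have $K=a^\perp$ and

$$
E=\tfrac12(ab^\top+ba^\top)-\operatorname{diag}(a_i^3),\qquad b_i=a_i^2,
$$

and $E$ vanishes elsewhere.

Suppose that an eigenvector $v$ of $\Pi E|_K$ is orthogonal to $y$. Since $PEv$ is parallel to $a$ and orthogonal to $z$, it is zero. Thus $Ev=-s^3v$ for some real $s$, that is,

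$$
(a_i^3-s^3)v_i=\tfrac12(b^\top v)a_i .
$$

If $b^\top v=0$, then $v$ has a single nonzero entry, contradicting $a^\top v=0$. We may thus normalize $b^\top v=2$, so that $v_i=a_i/(a_i^3-s^3)$. The relation $a^\top v=0$ places $s$ between the smallest and the largest $a_i$, and

$$
2=b^\top v-s\,a^\top v=\sum_{i=1}^N\frac{a_i^2}{a_i^2+a_is+s^2}.
$$

If $N\le3$, take all $a_i$ close to $1$, so that the sum is close to $N/3$. If $N\ge4$, take two of them close to $-1$ and the others close to $1$. Up to arbitrarily small errors, two terms are then at least $1$ and all the others at least $1/3$. In both cases the sum differs from $2$, so no such $v$ exists. □

We now describe the curvature step.

**Lemma 2.2** *Let Assumptions 2.1 and 2.2 ii) hold, and put $\zeta=\alpha+\|w\|$ and $\eta=G^\dagger u$. For small $\zeta$, the smallest eigenvalue of $H(x,\alpha)$ is simple. It has a unit eigenvector $v=v(w,\alpha)$ such that $\partial v/\partial w=\mathcal O(1)$ and*

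$$
v=\tau+\mathcal O(\zeta),\qquad Pv=-\alpha\eta+\mathcal O(\alpha\zeta),
\tag{2.4}
$$

$$
f(x\pm\alpha v)-f(x)=\mp\,\alpha^2u^\top w+\mathcal O(\alpha^2\zeta^2).
\tag{2.5}
$$

**Proof.** We have $H(x,\alpha)=\nabla^2f(x)+\alpha E+\mathcal O(\alpha\zeta)$, where $\nabla^2f(x)=G+\mathcal O(\|w\|)$ vanishes on $K$. Hence $n-m$ eigenvalues are $\mathcal O(\alpha)$, and the others are positive and bounded away from zero. For an eigenpair $(\lambda,v)$ of the first kind, applying $P$ and $\Pi$ gives

$$
\nabla^2f(x)Pv+\alpha PEv=\lambda Pv+\mathcal O(\alpha\zeta),\qquad \Pi Ev=(\lambda/\alpha)\Pi v+\mathcal O(\zeta).
$$

The first relation yields $Pv=\mathcal O(\alpha)$. The vectors $\Pi v$ therefore form an almost orthonormal basis of $K$. By the second relation, the numbers $\lambda/\alpha$ agree with the eigenvalues of $\Pi E|_K$ up to $\mathcal O(\zeta)$. The smallest $\lambda$ is thus separated from the others by at least $\alpha/C$, and $v=\tau+\mathcal O(\zeta)$ for the proper sign.

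The first relation now reads $GPv=-\alpha u+\mathcal O(\alpha\zeta)$, which proves (2.4). Expanding $f(w\pm\alpha Pv)$ and using $\nabla f(x)=Gw+\mathcal O(\|w\|^2)$ gives (2.5).

Finally, differentiation along a unit direction gives $\dot v=-(H-\lambda I)^\dagger\dot Hv$. By (2.1), $\dot H$ differs by $\mathcal O(\alpha)$ from the derivative of $\nabla^2f$, which vanishes on $K$. Hence $\dot Hv=\mathcal O(\alpha)$ and $\dot v=\mathcal O(1)$. □

The next lemma will limit the effect of the mesh moves.

**Lemma 2.3** *Let Assumption 2.2 i) hold. For every $R>0$ there is $\omega>0$ with the following property. For any $y\in\mathbb R^n$ and any set of $n+2$ points $z\in\mathbb Z^n$ with diameter at most $R$, two of the values $Q(y+z)$ differ by at least $\omega$.*

**Proof.** Take a minimal affinely dependent subset $\{z_i\}$. Its dependence $\sum\lambda_i=0$, $\sum\lambda_iz_i=0$ is unique up to scaling, has no zero coefficient, and can be chosen rational. With $S=\sum\lambda_iz_iz_i^\top$, we have

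$$
\sum_i\lambda_iQ(y+z_i)=\tfrac12\operatorname{tr}(GS)\qquad\text{for all }y .
$$

If $S=0$, then $(\lambda_i\,e_l^\top z_i)_i$ is also an affine dependence for every $l$. It is then proportional to $\lambda$, so all the $z_i$ coincide, which is absurd. Hence $\operatorname{tr}(GS)\ne0$, and this bounds the spread of the values from below, uniformly in $y$. Up to translation, there are only finitely many sets to consider. □

For the rest of this subsection, let $\gamma=2$ and $\theta=1/2$, and consider a run that never meets $K$. Fix an unsuccessful iteration $k_0$ after which the bound $\alpha_{\max}$ is never active. Let $k_j$ be the first unsuccessful iteration $k\ge k_0$ with $\alpha_k=2^{-j}\alpha_{k_0}$. We call the iterations $k_j\le k<k_{j+1}$ *stage $j$*, and write

$$
r_j=\|w_{k_j}\|>0,\qquad \delta=2^{-j-1}\alpha_{k_0}.
$$

All step sizes in stage $j$ are integer multiples of $\delta$. For large $j$, (2.3) and the monotonicity of $f(x_k)$ give

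$$
r_j\le C\delta,\qquad \|w_k\|\le Cr_j\quad(k\ge k_j).
\tag{2.6}
$$

At a curvature move, (2.4) and convexity give

$$
\|w_{k+1}-w_k\|\le C\alpha_k^2,\qquad c\,\alpha_k^{p-2}\le C\|w_k\|.
\tag{2.7}
$$

For $k_j\le k\le k_{j+1}$, consider the iterations $i$ with $k_j\le i<k$. Let $\delta z_k$, with $z_k\in\mathbb Z^n$, be the sum of the mesh moves among them, and let $V_k$ be the sum of $\alpha_i^2$ over the curvature moves. Then

$$
\|w_k-w_{k_j}-\delta Pz_k\|\le CV_k.
\tag{2.8}
$$

The constants in (2.6)–(2.8) depend only on $f$.

**Lemma 2.4** *Under Assumptions 2.1 and 2.2, there are $\varepsilon,Z,c_0>0$, depending only on $f$, such that:*

i) *for large $j$ and $k_j\le k\le k_{j+1}$, the inequality $V_k\le\varepsilon r_j$ implies $\|z_k\|\le Z$;*

ii) *if $p>3$, or if $p=3$ and $c\le c_0$, then $V_{k_{j+1}}>\varepsilon r_j$ for infinitely many stages $j$.*

**Proof.** Assumption 2.2 i) implies $Pd\neq0$ for $d\in\mathcal D$. A mesh move satisfies $\alpha_i\|Pd\|\le\|w_i\|+\|w_{i+1}\|$, so $\|z_{i+1}-z_i\|\le C$ by (2.6). Apply Lemma 2.3 with $R=(n+1)C$.

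Let $V_k\le\varepsilon r_j$ and $y=w_{k_j}/\delta$. For $k_j\le i\le k$, (2.6) and (2.8) give

$$
f(x_i)/\delta^2=Q(y+z_i)+\mathcal O(\varepsilon+\delta).
$$

The error is at most $\omega/4$ for small $\varepsilon$ and large $j$. Divide these indices into consecutive blocks, closing a block as soon as it contains $n+2$ distinct values of $z_i$. Within each block the $z_i$ have diameter at most $R$. Within each closed block, the nonincreasing sequence $f(x_i)/\delta^2$ drops by at least $\omega/2$. Since $f(x_{k_j})/\delta^2\le C$, the number of blocks is bounded. This proves i), with a bound $Z\ge1$ that remains valid when $\varepsilon$ is reduced.

Now let

$$
\kappa=\min\{|u^\top z|:z\in\mathbb Z^n,\ 0<\|z\|\le Z\}>0,\qquad c_0=\kappa/4 .
$$

At unsuccessful iterations, (2.3) and (2.5) give

$$
|u^\top w_k|\le c\alpha_k^{p-2}+\mathcal O(\alpha_k^2).
\tag{2.9}
$$

In the cases covered by ii), the right-hand side is at most $(c_0+o(1))\alpha_k$.

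Suppose that $V_{k_{j+1}}\le\varepsilon r_j$. Using (2.9) at $k_j$ and $k_{j+1}$, together with (2.8), we obtain

$$
|u^\top z_{k_{j+1}}|\le3c_0+C\varepsilon+o(1)<\kappa
$$

for small $\varepsilon$ and large $j$. Hence $z_{k_{j+1}}=0$, and (2.8) gives $r_{j+1}\ge(1-C\varepsilon)r_j\ge\frac34r_j$. Since $0<r_j=\mathcal O(2^{-j})$, this cannot hold for all large $j$. □

We can now prove the main result.

**Theorem 2.1** *Let Assumptions 2.1 and 2.2 hold, and let $\gamma=2$ and $\theta=1/2$. There is $c_0>0$, depending only on $f$, such that every run of Algorithm 2.1 in which no iterate is a minimizer has the following properties.*

i) *If $p=3$ and $c\le c_0$, then $\{x_k\}$ does not converge, and*
$$0<\limsup_{k\to\infty}k^2f(x_k)<\infty .$$

ii) *If $3<p<4$, then for every $c>0$,*
$$\limsup_{k\to\infty}k^{2(p-2)/(4-p)}f(x_k)>0 .$$

*Moreover, for fixed parameters there is $\bar f>0$ such that the starting points with $f(x_0)<\bar f$ from which some run hits a minimizer lie in countably many translates of $K$. In particular, they have measure zero.*

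**Proof.** *Rates.* Let $q=(p-2)/(4-p)$, so that $2/(p-2)=1+1/q$. Suppose that $\|w_k\|\le\beta k^{-q}$ for all large $k$. By (2.6) and (2.7), for all large $j$,

$$
V_{k_{j+1}}\le C\int_0^\infty\min\{r_j,\beta t^{-q}\}^{1+1/q}\,dt=C(1+1/q)\,\beta^{1/q}r_j,
$$

where $C$ depends on $f$, $c$, and $p$. For small $\beta$ this contradicts Lemma 2.4 ii), which proves both lower bounds.

For $p=3$, (2.3) gives $f(x_{l_j})=\mathcal O(\theta^{2j})$. Lemma 2.1 then gives $l_j=\mathcal O(\theta^{-j})$, so $f(x_k)=\mathcal O(k^{-2})$.

*Nonconvergence.* Let $p=3$, and allow constants to depend on $c$. Take a late stage with $V_{k_{j+1}}>\varepsilon r_j$. By (2.6) and (2.7), its curvature moves satisfy $\delta\le\alpha_k\le Cr_j\le C\delta$. Let $\mathcal I$ be the set of those with $V_k\le\varepsilon r_j$. Then $|\mathcal I|\ge1/(C\delta)$, and $\|z_k\|\le Z$ on $\mathcal I$.

Write the move $k\in\mathcal I$ as $\sigma_k\alpha_kv(w_k,\alpha_k)$ with $\sigma_k=\pm1$. By (2.4),

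$$
w_{k+1}-w_k=-\sigma_k\alpha_k^2\eta+\mathcal O(\delta^3).
\tag{2.10}
$$

Gradients are $\mathcal O(\delta)$ throughout the stage. Convexity and sufficient decrease therefore give

$$
\sigma_k\,\eta^\top\nabla f(x_k)\ge c\delta-\mathcal O(\delta^2).
$$

The move changes the gradient by $\mathcal O(\delta^2)$. Thus $\eta^\top\nabla f$ has sign $\sigma_k$ at both $x_k$ and $x_{k+1}$.

Call $(a,b)$ a *reversal* if $a-1$ and $b$ are consecutive elements of $\mathcal I$ with opposite signs. We claim that distinct reversals have distinct pairs $(z_a,z_b)$. Suppose instead that $(a,b)$ and $(a',b')$ have the same pair, with $b<a'$. Let $N\ge1$ be the number of curvature moves in $[b,a')$. There are none in $[a,b)$ or in $[a',b')$, so (2.10) gives

$$
w_{a'}-w_a=w_{b'}-w_b=s\eta+\mathcal O(N\delta^3)
$$

for some real $s$. Both $f(x_{a'})-f(x_a)$ and $f(x_{b'})-f(x_b)$ are at most $-Nc\delta^3$. However, $\eta^\top\nabla f$ has opposite signs at $x_a$ and $x_b$, so $s\,\eta^\top\nabla f\ge0$ at one of these points. By convexity, the corresponding difference is at least $-\mathcal O(N\delta^4)$. This is a contradiction for small $\delta$, and the claim follows.

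There are thus at most $(2Z+1)^{2n}$ reversals, and $\mathcal I$ contains at least $1/(C\delta)$ consecutive elements with the same sign $\sigma$. By (2.4), each of them increases $\sigma\tau^\top x$ by at least $\delta/2$. The mesh moves made between the first and the last of them sum to a vector of norm at most $2Z\delta$. Infinitely many stages therefore contain two iterates whose distance is bounded below by a fixed positive number, and $\{x_k\}$ is not a Cauchy sequence.

*Exceptional starting points.* If $f(x_0)<\bar f$ with $\bar f$ small, all the $w_k$ lie in a small ball of $K^\perp$, and $c\alpha_k^p<\bar f$ at each success. Every move then acts on $w$ by a translation or by a map $w\mapsto w\pm\alpha Pv(w,\alpha)$, whose Jacobian is $I+\mathcal O(\alpha)$ by Lemma 2.2. There are countably many possible step sizes, and under each of these maps a point has countably many preimages. Hence only countably many $w_0$ can lead to $w_k=0$. □

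Multiplying $f$ by a constant is equivalent to dividing $c$ by it. For any given $c$, part i) thus applies to all large multiples of $f$.

Some restriction on $p$ and $c$ is necessary. If $p<3$, or if $p=3$ and $c$ is large, then (2.3) and (2.7) exclude late curvature moves. Lemma 2.4 i) then bounds the number of iterations per stage, and the convergence is R-linear. The failure is therefore caused by the curvature step.

**An explicit example.** In this paragraph $x=(\xi_1,\xi_2)$. Let

$$f(x)=e^s-1-s,\qquad s=\xi_1+2\xi_2,$$

with $p=3$, $\gamma=2$, $\theta=1/2$, and $c\le1/5$. This range includes the value $10^{-3}$. The arithmetic conditions of Assumption 2.2 fail here, but Lemma 2.2 applies, with $E_{12}=3$ and $\|u\|=9/5$. Consider a run that does not hit the line $s=0$.

At a late unsuccessful iteration $l$, (2.9) gives $\|w_l\|\le(1/9+o(1))\alpha_l$. Until the next failure, a mesh move would change $w$ by at least $\alpha_l/(2\sqrt5)$. This exceeds $(2+o(1))\|w_l\|$, so such a move cannot decrease $f$.

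All late moves are therefore curvature moves, with $\alpha_k$ comparable to $\|w_k\|$. By (2.7) they preserve the sign of $u^\top w_k$, and by (2.5) they all have the same sign $\sigma_k$. Each changes $\log\|w_k\|$ by $\mathcal O(\alpha_k)$, so their lengths have an infinite sum. Hence $\|x_k\|\to\infty$.

### 2.3 Curved sets of minimizers

The solution sets above are unbounded. The next result shows that neither compact level sets nor analyticity restores convergence.

**Theorem 2.2** *Let $p=3$, and fix any other parameters of Algorithm 2.1. There is a coercive rational function $f\ge0$ on $\mathbb R^3$, without poles, that vanishes exactly on a circle $\Gamma$ and has a Hessian of rank two there. For all $x_0$ in a nonempty open set, every point of $\Gamma$ is a limit point of $\{x_k\}$.*

**Proof.** *Choice of the circle.* For a unit vector $\tau$, let $P$ now be the projector onto $\tau^\perp$. Consider the linear map that sends a cubic form in $Px$ to $PE\tau$, with $E$ as in (2.2). We show that it is onto $\tau^\perp$ for all but finitely many $\tau$. For the form $(a^\top x)^3/6$ with $a=\tau_je_i-\tau_ie_j$, we have

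$$
E\tau=\tfrac12\tau_i\tau_j(\tau_i-\tau_j)(\tau_je_i+\tau_ie_j).
$$

Up to a permutation of the coordinates, there are three cases.

- If the $\tau_i$ are distinct and nonzero, these three vectors span $\mathbb R^3$.
- If $\tau_1=\tau_2$, the vectors $(\tau_3,0,\tau_1)$, $(0,\tau_3,\tau_2)$, and $\tau$ have determinant $\tau_3(\tau_3^2-2\tau_1^2)$.
- If $\tau_3=0$, we use $(\tau_2,\tau_1,0)$ together with the choice $a=(\tau_2,-\tau_1,1)$, for which $(E\tau)_3=\frac12\tau_1\tau_2(\tau_1+\tau_2)$.

Only finitely many exceptions arise. Choose a plane through the origin that contains none of them and no element of $\mathcal D$. Let $d_0\in(0,1]$ be its distance from $\mathcal D$, and let $\Gamma$ be its unit circle.

*Choice of the function.* Take orthonormal coordinates $(X,Y,w_2)$ in which the plane is $w_2=0$. Write $(X,Y)=(1+w_1)(\cos t,\sin t)$ and $w=(w_1,w_2)$. With $y=\big((X^2+Y^2-1)/2,\,w_2\big)$, set

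$$
F=\tfrac12\|y\|^2+\sum_{i=0}^3\beta_i\,y_1^iy_2^{3-i}+4\|y\|^4\sum_{i=0}^3\beta_i^2,
$$

where the $\beta_i$ are functions of $(X,Y)$. Then $F\ge\|y\|^2/4$ and $F=\|w\|^2/2+\mathcal O(\|w\|^3)$.

At the point of $\Gamma$ with angle $t$ and tangent $\tau(t)$, the vector $PE\tau$ has $w$-coordinates $u(t)=u_0(t)+L(t)\beta$. The entries of $u_0$ and $L$ are trigonometric polynomials, and $L(t)$ has rank two.

Put $B=6/\theta$ and $U=6B$, and choose an integer $N\ge48U/(\theta d_0)$. We prescribe

$$
u(t)=(\tfrac12,0)+Ug(t),\qquad g(t)=(\cos Nt,\sin Nt).
$$

This is achieved by

$$
\beta=\frac{L^\top\operatorname{adj}(LL^\top)(u-u_0)}{\det(LL^\top)+y_1^2},
$$

with $(\cos t,\sin t)$ replaced by $(X,Y)$. The denominator is positive everywhere. Finally, let $\bar c=U^2/(BN)$ and $f=(c/\bar c)F$. A run on $f$ is a run on $F$ with forcing constant $\bar c$.

*An invariant region.* Write $w=a\,g(t)+b\,g^\perp(t)$, where $g^\perp=g'/N$. We show that if $F(x_0)$ is small enough, the conditions

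$$
b>0,\qquad \frac1{4B}\le\frac ab\le1,\qquad \alpha\ge\frac{\theta Ua}{2\bar c}
\tag{2.11}
$$

are preserved. They hold initially on a nonempty open set, and they imply

$$
\|w\|<Ua\le d_0\alpha/4 .
\tag{2.12}
$$

For small $F(x_0)$, iterations with $\alpha$ above any fixed threshold fail, because $F\ge0$, and they preserve (2.11). We may therefore assume that $\alpha$ is small. A mesh trial point has $|w_2^+|\ge d_0\alpha-\|w\|\ge3\|w\|$, so it is rejected.

In the cylindrical frame, $\nabla^2F(x)$ has tangential entry $\mathcal O(\|w\|)$, mixed entries $\mathcal O(\|w\|^2)$, and normal block $I+\mathcal O(\|w\|)$. By (2.2) and (2.12), the polled eigenvector is $v=\tau-\alpha u+\mathcal O(\alpha^2)$. The point $x+\sigma\alpha v$ thus has coordinates

$$
t^+=t+\sigma\alpha+\mathcal O(\alpha^2),\qquad w^+=w+\alpha^2\big((\tfrac12,0)-\sigma u(t)\big)+\mathcal O(\alpha^3).
$$

Up to $\mathcal O(\alpha^4)$, the change in $F$ is $-\alpha^2Ua$ for $\sigma=1$ and $\alpha^2(Ua+w_1)>0$ for $\sigma=-1$. Only $\sigma=1$ can be accepted. A failure implies $\alpha\ge Ua/(2\bar c)$, and so it preserves (2.11).

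A success implies $\alpha\le2Ua/\bar c$. In that case $a$, $b$, and $\alpha$ are comparable, $\kappa=U\alpha/(Na)$ lies in $[3,2B]$, and

$$
a^+=a+N\alpha b-U\alpha^2+\mathcal O(\alpha^3),\qquad b^+=b-N\alpha a+\mathcal O(\alpha^3).
$$

For $\xi=a/b$, this gives

$$
\xi^+=\xi+N\alpha(1-\kappa\xi+\xi^2)+\mathcal O(\alpha^2).
$$

The factor in parentheses is at least $1/3$ for $\xi\le1/(3B)$, and at most $-1/4$ for $\xi\in[1/2,1]$. Hence the bounds on $\xi$ persist. The bound on $\alpha$ persists because $\alpha^+=\gamma\alpha$ while $a^+/a=1+\mathcal O(\alpha)$.

*Conclusion.* Since $\alpha_k\to0$, (2.12) gives $w_k\to0$. A success changes $\log b$ by $\mathcal O(\alpha_k)$, so the successful step sizes have an infinite sum. The angle $t_k$ therefore increases to infinity with increments tending to zero. □

Both theorems exploit the finite-difference error. Removing that error is not enough to obtain a linear rate.

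**Proposition 2.2** *Use polar coordinates $(1+w,t)$ in $\mathbb R^2$, and choose $t_0$ so that no $d\in\mathcal D$ is tangent to the unit circle at angle $t_0$. Let $f$ be smooth, equal to $\frac12(2+\cos(t-t_0))w^2$ near the circle, and bounded below by a positive constant elsewhere. Apply Algorithm 2.1 with $p=3$ and with $\nabla^2f(x_k)$ in place of $H(x_k,\alpha_k)$. For small $c$, there is a nonempty open set of starting points from which $\liminf k^2f(x_k)>0$.*

**Proof.** Let $a(t)=2+\cos(t-t_0)$. Choose $t_1,d_0\in(0,1)$ such that every $d\in\mathcal D$ has a radial component of modulus at least $d_0$ when $|t-t_0|\le t_1$. Let $c\le\theta d_0/16$. We show that, for small $f(x_0)$, the conditions

$$
|t-t_0|\le t_1,\qquad w<0,\qquad\alpha\ge\theta|w|/(4c)
$$

persist. As before, we may assume that $\alpha$ is small, and mesh moves fail because $|w|\le d_0\alpha/4$.

The exact eigenvector has radial component $-a'w/a+\mathcal O(w^2)$. A trial step with sign $\sigma$ therefore changes $w$ by $\alpha^2/2-\sigma\alpha a'w/a+\mathcal O(\alpha^3)$, and it changes $f$ by

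$$
\tfrac12\big(aw\alpha^2-\sigma a'w^2\alpha\big)+\mathcal O(\alpha^4).
$$

A failure thus implies $\alpha\ge|w|/(4c)$. A success implies $\alpha\le3|w|/c$, and hence $w^+=w+\mathcal O(w^2)$. If moreover $|t-t_0|\ge t_1/2$, the better sign is that of $a'(t)$, which moves $t$ towards $t_0$. The conditions are therefore preserved, and $1/|w_k|=\mathcal O(k)$. □

## 3 A direct-search method with convergent iterates

The difficulty above comes from using the same length in all directions. A step of length $\alpha$ changes $f$ on the scale $\alpha^2$ across the solution set, but on the scale $\alpha^3$ along it. We now shorten the steps of high curvature so that all directions act on the scale of the forcing term. Polling along all approximate eigenvectors is due to Frimannslund and Steihaug [9], and Hessian-shaped sampling is a known device in random search [14]. What matters here is how the lengths are tied to $\alpha$.

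**Algorithm 3.1 (Scaled Hessian Direct Search)**

*Choose $x_0,\alpha_0,\alpha_{\max},\theta,\gamma,c$ as in Algorithm 2.1. For $k=0,1,\dots$:*

1. *Compute orthonormal eigenvectors $v_i$ and eigenvalues $\lambda_i$ of $H_k=H(x_k,\alpha_k/n)$, and set*
$$
s_i=\alpha_k\sqrt{\frac{\alpha_k}{\alpha_k+\max\{\lambda_i,0\}}}\;v_i,\qquad i=1,\dots,n.
$$
2. *If some $s\in\{\pm s_i\}$ satisfies $f(x_k+s)<f(x_k)-c\alpha_k^3$, set $x_{k+1}=x_k+s$ for one such $s$, and $\alpha_{k+1}=\min\{\gamma\alpha_k,\alpha_{\max}\}$. Otherwise set $x_{k+1}=x_k$ and $\alpha_{k+1}=\theta\alpha_k$.*

As in AHDS, an iteration costs $\mathcal O(n^2)$ evaluations. We work under the smoothness hypotheses of [10].

**Assumption 3.1** *The function $f$ is $C^2$ and bounded below. Its gradient and Hessian are Lipschitz continuous with constants $\nu_g$ and $\nu_H$.*

The limit $\alpha_k\to0$ and Lemma 2.1 remain valid. An unsuccessful iteration now certifies more than before.

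**Lemma 3.1** *Let Assumption 3.1 hold and put $L=1+2c+3\nu_H$. At an unsuccessful iteration of Algorithm 3.1,*

$$
\|\nabla f(x_k)\|^2\le(\nu_g+L\alpha_{\max})L^2n\alpha_k^3,\qquad \lambda_{\min}(\nabla^2f(x_k))\ge-L\alpha_k .
\tag{3.1}
$$

*Moreover, there is a point $y_k$ such that*

$$
\|y_k-x_k\|^3\le n\alpha_k^3,\qquad 0\le f(x_k)-f(y_k)\le2L^2n\alpha_k^3,\qquad \|\nabla f(y_k)\|\le6L^2(n\alpha_k^3)^{2/3}.
\tag{3.2}
$$

**Proof.** We drop the index $k$ and write $g=\nabla f(x)$. By (2.1), each entry of $H-\nabla^2f(x)$ is at most $\nu_H\alpha/n$ in modulus, so $\|H-\nabla^2f(x)\|\le\nu_H\alpha$. Since $\|s_i\|\le\alpha$ and both $\pm s_i$ were rejected, Taylor's formula gives

$$
|g^\top s_i|\le\tfrac12\lambda_i\|s_i\|^2+(c+\tfrac23\nu_H)\alpha^3\le\tfrac12L\alpha^3 .
$$

If $\lambda_i<0$, then $\|s_i\|=\alpha$, and the first inequality yields $\lambda_i\ge-(2c+\frac43\nu_H)\alpha$. The matrix $M=\sum_i(\alpha+\max\{\lambda_i,0\})v_iv_i^\top$ therefore satisfies

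$$
0\prec M\preceq\nabla^2f(x)+L\alpha I,\qquad g^\top M^{-1}g=\alpha^{-3}\sum_i(g^\top s_i)^2\le\tfrac14L^2n\alpha^3 .
$$

This proves (3.1). Using $\alpha\|s\|^2\le\alpha^3+\|s\|^3$, it also gives, for every $s$,

$$
f(x+s)-f(x)\ge g^\top s+\tfrac12s^\top Ms-\tfrac L2\alpha\|s\|^2-\tfrac{\nu_H}6\|s\|^3\ge-L^2\big(n\alpha^3+\|s\|^3\big).
$$

Let $y=x+s$ minimize $f(y)+2L^2\|y-x\|^3$. Then $\|\nabla f(y)\|=6L^2\|s\|^2$ and

$$
2L^2\|s\|^3\le f(x)-f(y)\le L^2\big(n\alpha^3+\|s\|^3\big),
$$

which gives (3.2). □

The point $y_k$ is never computed. We use it to apply the Łojasiewicz inequality (see [1]): if $f$ is analytic near $\bar x$, then $|f(y)-f(\bar x)|^\beta\le C\|\nabla f(y)\|$ near $\bar x$ for some $\beta\in(0,1)$.

**Theorem 3.1** *Under Assumption 3.1, Algorithm 3.1 satisfies*

$$
\lim_{k\to\infty}\max\big\{\|\nabla f(x_k)\|,-\lambda_{\min}(\nabla^2f(x_k))\big\}=0 .
$$

*If $\{x_k\}$ has a limit point $\bar x$ near which $f$ is analytic, then $\sum_k\|x_{k+1}-x_k\|<\infty$ and $x_k\to\bar x$.*

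**Proof.** For large $k$, let $l\ge k$ be the next unsuccessful iteration. The step sizes grow geometrically from $k$ to $l$, so $\|x_l-x_k\|\le\alpha_l/(\gamma-1)\to0$, as in [8, Lemma 2.5]. The first claim follows from (3.1). The same estimate shows that $\bar x$ is a limit of unsuccessful iterates.

Let $\Delta_k=f(x_k)-f(\bar x)$, which decreases to zero, and let $\mathcal B$ be a small ball around $\bar x$. At a late unsuccessful iteration $l$ with $x_l\in\mathcal B$, the Łojasiewicz inequality at $y_l$ and (3.2) give

$$
\Delta_l\le C\alpha_l^q,\qquad q=\min\{3,2/\beta\}>2 .
$$

Until the next failure, $\alpha_k\ge\theta\alpha_l$ and $\Delta_k\le\Delta_l$, so $\Delta_k^{2/q}\le C\alpha_k^2$. By concavity of $t\mapsto t^{1-2/q}$, these successful iterations satisfy

$$
\|x_{k+1}-x_k\|\le\alpha_k\le\frac{\Delta_k-\Delta_{k+1}}{c\,\alpha_k^2}\le C\big(\Delta_k^{1-2/q}-\Delta_{k+1}^{1-2/q}\big).
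\tag{3.3}
$$

Start from an unsuccessful iterate that is sufficiently late and sufficiently close to $\bar x$. Summing (3.3) shows by induction that the sequence stays in $\mathcal B$ and has finite length. □

## 4 Worst case complexity

Let $\mathcal L=\{x:f(x)\le f(x_0)\}$, and take all tolerances in $(0,1)$. The constants below depend on $\nu_H$, $f(x_0)-f_*$, and the parameters of the algorithm. They depend also on $\nu_g$ in i) and on $R$ in iii), but not on $n$ or $\mu$.

**Theorem 4.1** *Under Assumption 3.1, Algorithm 3.1 has the following properties.*

i) *It reaches an iterate with $\|\nabla f(x_k)\|\le\epsilon_g$ and $\lambda_{\min}(\nabla^2f(x_k))\ge-\epsilon_H$ within $\mathcal O(\max\{n\epsilon_g^{-2},\epsilon_H^{-3}\})$ iterations.*

ii) *Within $\mathcal O(n\epsilon^{-3/2})$ iterations, it comes within distance $\sqrt\epsilon$ of a point where $\|\nabla f\|\le\epsilon$.*

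iii) *If $f$ is convex and every point of $\mathcal L$ is within distance $R$ of a minimizer, it reaches $f(x_k)-f_*\le\epsilon$ within $\mathcal O(n\epsilon^{-1/2})$ iterations.*

iv) *If the Polyak–Łojasiewicz inequality $\|\nabla f\|^2\ge2\mu(f-f_*)$ holds on $\mathcal L$ with $\mu\in(0,1]$, it reaches $f(x_k)-f_*\le\epsilon$ within $\mathcal O\big(n(\mu^{-3/4}+\log(1/\epsilon))\big)$ iterations. Moreover, $\{x_k\}$ converges R-linearly to a minimizer.*

**Proof.** Put $t_j=n\alpha_0^3\theta^{3j}$ and $\Phi_j=f(x_{l_j})-f_*$. Given $\bar t\in(0,1]$, let $J$ be the first index with $t_J\le\bar t$. Lemma 2.1 gives

$$
l_J=\mathcal O\Big(1+\log(n/\bar t)+n\sum_{t_j>\bar t}\Phi_j/t_j\Big).
\tag{4.1}
$$

Since $\Phi_j=\mathcal O(1)$, the terms with $t_j>t$ sum to $\mathcal O(1/t)$ for any $t>0$. In particular, $l_J=\mathcal O(n/\bar t)$. Parts i) and ii) follow from Lemma 3.1 by taking $\bar t$ to be a small multiple of $\min\{\epsilon_g^2,n\epsilon_H^3\}$ and of $\epsilon^{3/2}$, respectively.

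For iii), the point $y=y_{l_j}$ lies in $\mathcal L$, so $f(y)-f_*\le R\|\nabla f(y)\|$. Hence $\Phi_j=\mathcal O(t_j+t_j^{2/3})$ by (3.2). Take $\bar t$ to be a small multiple of $\epsilon^{3/2}$. The terms of (4.1) with $t_j>1$ sum to $\mathcal O(1)$, and the others to $\mathcal O(\bar t^{-1/3})$.

For iv), (3.2) gives $\Phi_j=\mathcal O(t_j+t_j^{4/3}/\mu)$. Take $\bar t$ to be a small multiple of $\min\{\epsilon,(\mu\epsilon)^{3/4}\}$. The terms with $t_j>\mu^{3/4}$ sum to $\mathcal O(\mu^{-3/4})$. Each remaining term is $\mathcal O(1+t_j^{1/3}/\mu)$, and these sum to $\mathcal O(\log(1/\epsilon)+\mu^{-3/4})$.

Finally, in case iv), inequality (3.3) holds with $q=3$ and $\Delta_k=f(x_k)-f_*$ after the first failure. The iterates therefore converge, and their distance to the limit is at most $C(f(x_k)-f_*)^{1/3}$, with $C$ independent of $k$. □

Part iv) applies to the examples of Section 2 on the level sets used there. The global bounds of Assumption 3.1 can be met by modifying those functions outside the region sampled.

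The bound in i) improves on the $\mathcal O(n^3\max\{\epsilon_g^{-3},\epsilon_H^{-3}\})$ iterations of [10]. The same exponents of the tolerances were obtained in [11] by decoupling first- and second-order steps. For direct search with quadratic forcing, which does not need a Lipschitz Hessian, the convex bound is $\mathcal O(n\epsilon^{-1})$, and in the strongly convex case the logarithm is multiplied by a factor that depends on the conditioning [5].

The powers in ii)–iv) are those of cubic regularization [12]. Finite-difference versions of that method [3, 6] estimate the gradient and attain the order $\epsilon^{-3/2}$ at the iterates themselves. We do not claim to improve on their evaluation counts.

## 5 Concluding remarks

The cubic forcing term gives AHDS its best known global bound, and it is also the threshold at which the curvature step begins to interfere with local convergence. Under the hypotheses of Theorem 2.1, with cubic forcing and a small constant, this interference prevents convergence from almost every starting point near the solution set, whatever the polling order. Adapting the polling lengths to the curvature removes the problem at the same order of cost per iteration.

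Our results are in exact arithmetic, and we report no numerical experiments. The proof of Theorem 2.1 uses both convexity and the mesh generated by doubling and halving. We do not know whether a comparable generic statement holds for curved solution sets or for arbitrary step size factors. The case $p\ge4$ also remains open.
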